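# On maximal dual feasible functions that become extreme on $\mathbb R$ but on no bounded domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximal dual feasible function that is not extreme on $[0,1]$ may become extreme when it is extended to $\mathbb R$. We show that no bounded interval can replace $\mathbb R$ here. An explicit continuous maximal function on $[0,1]$ is constructed which has an extreme extension to $\mathbb R$, but no extreme extension to any bounded interval and no quasi-periodic extreme extension. The obstacle is local. In these two settings, any non-horizontal arc of a certain devil's staircase in the graph excludes extremality, whatever the function does elsewhere.

**Keywords:** Dual feasible functions; extremality; bounded domains; quasi-periodicity; singular functions

## 1. Introduction

Dual feasible functions yield lower bounds for packing problems and, if negative arguments are admitted, valid inequalities for general integer programs, see [Alves, Clautiaux, de Carvalho, Rietz 2016].

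**Definition 1.** *Let $D\supseteq[0,1]$ be an interval. A function $f:D\to\mathbb R$ is a* dual feasible function (DFF) *if every finite family of numbers $x_i\in D$ satisfies*
$$\sum x_i\le1\ \Longrightarrow\ \sum f(x_i)\le1.\tag{1}$$
*It is* maximal (MDFF) *if no other DFF on $D$ dominates it. An MDFF is* extreme *if it is not the mean of two different DFFs on $D$.*

We call $f$ *symmetric* if $f(x)+f(1-x)=1$ for all $x$. We call $f:\mathbb R\to\mathbb R$ *quasi-periodic* if $f(x+T)=f(x)+f(T)$ for some $T>0$ and all $x$.

Extremality depends on the domain. For parameters $1<C<2$, the quasi-periodic Burdett–Johnson function $f_{BJ,1}$ is extreme on $\mathbb R$, although it is not extreme on $[0,1]$ [Rietz, Alves, de Carvalho, Clautiaux 2013]. One may ask whether an MDFF on $[0,1]$ that can be made extreme on $\mathbb R$ can always be made extreme by a quasi-periodic extension, or already on a sufficiently long interval. Theorem 3 answers both questions in the negative.

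Later work suggests a great deal of flexibility. Two-slope Gomory–Johnson functions give quasi-periodic extreme MDFFs [Köppe, Wang 2017], and every continuous symmetric MDFF on $\mathbb R$ is a uniform limit of extreme ones [Köppe, Wang 2018]. A positive slope at the origin is a known obstacle to extremality for functions other than the identity [Köppe, Wang 2018], but it acts on all domains alike. The perturbation methods for Gomory–Johnson functions in [Basu, Hildebrand, Köppe 2015] and [Di Summa 2020] require the whole function to be piecewise linear or piecewise $C^2$, respectively. Here the extension is arbitrary, so the perturbation must come from one arc alone. This is achieved in Theorem 2.

The following facts are Theorems 4 and 6(i) of [Köppe, Wang 2018].

**Theorem 1.** *(a) A function $f:\mathbb R\to\mathbb R$ is an MDFF if and only if $f(0)=0$, $f$ is superadditive, $f\ge0$ on $\mathbb R_+$, and $f$ is either symmetric or of the form $f(x)=ax$ with $0\le a<1$.*

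*(b) Every DFF on $\mathbb R$ is dominated by an MDFF.*

## 2. A devil's staircase

The *level* $\lambda(r)$ of a dyadic rational $r$ is the least integer $k\ge0$ with $2^kr\in\mathbb Z$. A *node* is an interval $[i2^{-\ell},(i+1)2^{-\ell}]\subseteq[0,1]$ with integers $i,\ell\ge0$. Its *key* is $2\ell-k$, where $k$ is the smaller level of its endpoints.

Start with the single piece $[0,1]$ and repeatedly halve a piece of smallest key, taking the leftmost one in case of ties. The midpoints
$$r_1,r_2,r_3,\ldots=\tfrac12,\tfrac14,\tfrac34,\tfrac38,\tfrac58,\tfrac18,\ldots$$
enumerate the dyadic rationals in $(0,1)$. Give them the *weights* $w(r_i):=100^{-i^2}$, and put $w(0):=w(1):=1$. Let
$$X(t):=\sum_{r_i<t}w(r_i)\qquad(0\le t\le1),$$
and let $h:\mathbb R\to[0,1]$ be the non-decreasing function with $h(X(t))=t$. It is continuous and has a plateau of length $w(r_i)$ at height $r_i$. Since $X(1)<1/10$, the function
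$$g(x):=\begin{cases}\frac12h(x-\frac25),&0\le x\le\frac12,\\ 1-g(1-x),&\frac12<x\le1,\end{cases}\tag{2}$$
is continuous, non-decreasing and symmetric. It vanishes on $[0,2/5]$ and equals $1$ on $[3/5,1]$. Hence it is superadditive and an MDFF.

The tie-breaking rule is never used, so all statements about $h$ also hold for its mirror image. Below, $t,t',t_0,\dots$ denote non-dyadic numbers in $(0,1)$, and $|\cdot|$ denotes Lebesgue measure when applied to sets. For $u>0$ define the positive numbers
$$L(t,u):=t-h(X(t)-u),\qquad R(t,u):=h(X(t)+u)-t.$$
For dyadic $r>t$ one has
$$R(t,u)\le r-t\ \text{ if }u\le w(r),\qquad R(t,u)\ge r-t\ \text{ if }u\ge\sum_{t<r_i<r}w(r_i),\tag{3}$$
and analogous bounds hold for $L$.

A node $J$ of length $2^{-\ell}$ is *balanced* if its key is $\ell+1$. Every $t$ lies in arbitrarily short balanced nodes, one for each change between consecutive binary digits. For a balanced $J$ and $n>\ell$, let $\mathcal P_n=\mathcal P_n(J)$ be the partition obtained from $J$ by halving pieces of key at most $n$ as long as possible. In the process above, these halvings precede all other halvings inside $J$.

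The endpoints of the pieces of $\mathcal P_n$ are its *breakpoints*. Let $u_n=u_n(J)$ be their least weight, and let $v_n$ be the total weight of all other dyadic points of $J$. For $t\in J$, let $L_n(t)$ and $R_n(t)$ be the distances to the nearest breakpoints on the left and on the right.

**Lemma 1.** *For a balanced node $J$ the following hold:*

1. *$u_{n+1}\le v_n\le100^{-n}u_n$ and $v_n\cdot\#\mathcal P_n\le u_n/100$.*
2. *$R(t,u)\le R_n(t)$ for $u\le u_n$, and $R(t,u)\ge R_n(t)$ for $u\ge v_n$. The same is true for $L$.*
3. *All breakpoints have level at most $n$. A piece that starts at a point of level at most $k\le n$ has length at least $2^{-(n+k)/2-1}$.*
4. *For real $s$, every piece of length at least $2^{s-n}$ has an endpoint of level less than $n-2s$. These pieces have total length at most $2^{2-s}|J|$.*
5. *At least $2^{n-4}|J|$ pieces are* ordinary, *meaning that both endpoints have level at least $n-6$.*

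*Proof.* 1. Every balanced node has a balanced half, so $\mathcal P_n$ has a breakpoint of level $n$. No higher level occurs, because nodes of length $2^{-n}$ have keys greater than $n$. Thus $u_{n+1}\le v_n$. If $u_n=w(r_i)$, then $i\ge n$, $\#\mathcal P_n\le i+1$ and $v_n\le2\cdot100^{-2i-1}u_n$.

2\. This follows from (3).

3\. The first statement was just shown. Let the piece start at $r$ and have length $2^{-j}$. If $r$ is the midpoint of its parent, then $j\le k$. Otherwise the key of the parent gives $2(j-1)-k\le n$.

4\. A piece of length $2^{-j}$ has key greater than $n$, hence an endpoint of level at most $2j-n-1$. Since $J$ is balanced, it contains at most $2^{k+1}|J|$ points of level at most $k$. So the pieces of length $2^{-j}$ have total length at most $2^{j-n+1}|J|$. Sum over $j\le n-s$.

5\. By point 4, the pieces of length at most $2^{2-n}$ cover at least half of $J$, so there are at least $2^{n-3}|J|$ pieces. At most $2^{n-5}|J|$ pieces have an endpoint of level at most $n-7$. □

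A point slightly to the right of a breakpoint of low level has small $L$ and large $R$. The next lemma quantifies this for use in Lemma 3 and Proposition 1.

**Lemma 2.** *Let $k_0>\ell$, and let $a_k\in(0,2^{-6}]$, $k\ge k_0$, be a finite or infinite sequence. Let $i(k)$ be the least $i\ge k_0$ such that $a_j\le2^{(j-k)/2-6}$ for $i\le j\le k$, and put $b_k:=2^{(i(k)-k)/2}$. Then:*

1. *$\sum_{k\ge k_1}b_k\le2^9\big(2^{(k_0-k_1)/2}+\sum_k a_k\big)$ for every $k_1\ge k_0$.*
2. *If $i(k)\le j\le k$ and $L_j(t)\le a_j2^{-j}$, then $L_j(t)\le2^{-(j+k)/2-6}$ and $R_{k+3}(t)\ge2^{-(j+k)/2-3}$. For $j=i(k)$ the latter bound equals $2^{-k-3}/b_k$.*

*Proof.* 1. The numbers $b_k$ with a fixed value $i(k)=i$ are distinct powers of $\sqrt2$, so their sum is at most four times the largest. For $i=k_0$ and $k\ge k_1$ they are at most $2^{(k_0-k_1)/2}$. For $i>k_0$, minimality gives $b_k<2^7a_{i-1}$.

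2\. The first bound is immediate. The second follows from Lemma 1, point 3, and $2^{-5/2}-2^{-6}>2^{-3}$. □

The following lemma shows that the increments of $h$ at a typical point are far from both the smallest and the largest ones. It is modelled on the metric theorem of [Khintchine 1924] and will provide the slack for the perturbation.

**Lemma 3.** *Let $|E|>0$, and put $\underline L(u):=\inf_{t\in E}L(t,u)$ and $\overline R(u):=\sup_{t\in E}R(t,u)$. For almost every $t\in E$, as $u\downarrow0$,*
$$\underline L(u)=o\big(\min\{L(t,u/2),R(t,u/2)\}\big),\qquad L(t,u)+R(t,u)=o\big(\overline R(u)\big).$$

*Proof.* Shrinking $E$ increases $\underline L$ and decreases $\overline R$. By the Lebesgue density theorem we may therefore assume that $E$ lies in a balanced node $J$ with $|J\setminus E|\le2^{-5}|J|$. Then at least $2^{k-5}|J|$ ordinary pieces of $\mathcal P_k$ meet $E$. Put $\alpha_k:=\min\{1/2,\,2^k\inf_EL_k\}$. For each of these pieces, starting at $r$, mark the interval $(r,r+\alpha_k2^{-k})$. It misses the closure $\overline E$.

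A component $H$ of $\operatorname{int}J\setminus\overline E$ contains at most one non-empty marked interval for each $k$. Those with $2^{-k}\le|H|$ have total length at most $|H|$. Those with $2^{-k}>|H|$ all start at the same point $r$, and $k-6\le\lambda(r)\le k$, so there are at most seven. Consequently $2^{-5}\sum\alpha_k\le8$.

Put $a_k:=\alpha_k+2^{-k}$. From some $k_0$ on, $a_k\le2^{-6}$ and some point of $E$ has $L_k\le a_k2^{-k}$. For $u_{k+1}\le u<u_k$, Lemmas 1 and 2 give
$$\underline L(u)\le a_k2^{-k},\qquad\overline R(u)\ge2^{-k-3}/b_k .$$
Fix $M\in\mathbb N$. The points within distance $Ma_k2^{-k}$ of a breakpoint of $\mathcal P_{k+1}$ have measure $O(a_k)$. The pieces of $\mathcal P_k$ longer than $2^{-k}/(Mb_k)$ have total length $O(b_k)$. Both sequences are summable, so almost every $t$ lies in these sets only finitely often. Since $v_{k+1}\le u/2$, $u<u_k$ and $M$ is arbitrary, Lemma 1, point 2, finishes the proof. □

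## 3. Rigidity of the staircase

Suppose that two items $y(t)$ and $z(t)$ complete the item $X(t)$ to a family for which (1) is tight. They might depend on $t$ very irregularly. The next proposition shows that one of them is nevertheless constant on a set of positive measure.

**Proposition 1.** *Let $|E|>0$, and let $y,z:E\to\mathbb R$ be bounded measurable functions such that $X+y+z$ is constant. Suppose there are a non-decreasing $\Phi:\mathbb R\to\mathbb R$ and $u^*>0$ with*
$$\Phi(\zeta)-\Phi(\zeta-u)\ge\tfrac12R(t,u),\qquad\Phi(\zeta+u)-\Phi(\zeta)\le2L(t,u)\tag{4}$$
*for all $t\in E$, $\zeta\in\{y(t),z(t)\}$ and $0<u\le u^*$. Then $y$ or $z$ is constant on a set of positive measure.*

These assumptions hold throughout the section. After passing to a subset of $E$, both functions have oscillation less than $u^*$. Then (4) yields, for $\zeta\in\{y,z\}$ and $t,t'\in E$,
$$\zeta(t)-\zeta(t')=u>0\ \Longrightarrow\ R(t,u)\le4L(t',u).\tag{5}$$

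**Definition 2.** *A measurable subset of $E$ is* $u$-thin *if $y$ or $z$ has oscillation less than $u$ on it. For an integer $m\ge1$, an* $(N,m)$-cover *consists of a balanced node $J$ of length $2^{-\ell}$ and $N$ possibly empty $u_{\ell+m}(J)$-thin subsets of $E\cap J$ that cover $J$ up to measure $2^{-m}|J|$.*

The first auxiliary lemma produces thin sets from a single well-placed point of $E$.

**Lemma 4.** *Let $K:=2m+20$, let $r<1$ be dyadic, and let $P=[r',r'']$ be a node whose endpoints have level at least $\lambda(r)+K$. Let $d$ be an integer with $2^{-d}\le|P|/4$, and suppose that $A:=[r,r+2^{4-d}]$ is not halved before $P$ appears as a piece.*

*Then $J':=[r'+2^{-d},r'+2^{1-d}]$ is balanced. It has a subset $G$, depending only on $J'$ and $m$, with $|J'\setminus G|\le2^{-m-1}|J'|$ and the following property. For every $t_0\in E\cap(r,r+2^{-d-K})$ and $\zeta\in\{y,z\}$, the set*
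$$\{t\in E\cap G:\ -w(r)<\zeta(t_0)-\zeta(t)<w(r')\}$$
*is $u_{d+m}(J')$-thin.*

*Proof.* The endpoints of $J'$ have levels $d$ and $d-1$. All partitions in this proof refer to $J'$. Put $n:=d+m+1$ and $G:=\{t\in J':R_n(t)>2^{2-d-K}\}$. The measure bound holds because $\mathcal P_n$ has at most $2^{m+1}$ pieces.

The key of $A$ is $2d-8-\lambda(r)$. It exceeds $n$, since $d\ge\lambda(r)+K$. It also exceeds the keys of all nodes between $P$ and $J'$, which are at most $2d-K-\lambda(r)$. So all breakpoints of $\mathcal P_n$ are created before $A$ is halved, and the total weight in the interior of $A$ is less than $u_n$.

Let $t$ belong to the displayed set, and suppose that $u:=|\zeta(t)-\zeta(t_0)|\ge u_n$. If $\zeta(t)>\zeta(t_0)$, then (3) and (5) give $R_n(t)\le4L(t_0,u)\le2^{2-d-K}$, contrary to $t\in G$. Otherwise they give
$$15\cdot2^{-d}\le R(t_0,u)\le4L(t,u)\le8\cdot2^{-d},$$
which is false. Hence the oscillation is at most $2u_n<u_{d+m}$. □

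The second auxiliary lemma uses the boundedness of $y$ and $z$.

**Lemma 5.** *There is an $N$ such that $(N,m)$-covers exist for all $m$.*

*Proof.* Choose a balanced $J$ with $|E\cap J|>0$. For large $n$ put $v:=v_n$, and let $E'$ be the part of $E$ lying in the left halves of the pieces of $\mathcal P_n$. By (4), $\Phi$ increases by at least $2^{-n-2}$ on $[\zeta(t)-v,\zeta(t)]$ for $t\in E'$ and $\zeta\in\{y,z\}$. Therefore $y(E')$ and $z(E')$ can be partitioned into altogether at most $C_02^n$ sets of diameter at most $2v$, with $C_0$ independent of $n$. Regard these sets as the vertices of a bipartite multigraph, in which $t\in E'$ is an edge joining the vertices of $y(t)$ and $z(t)$.

Edges taken from pairwise different pieces contain no cycle. Indeed, a cycle $t_1,\dots,t_{2q}$ would give
$$4qv\ge\Big|\sum_j(-1)^jX(t_j)\Big|=\Big|\sum_{r\in J}c_rw(r)\Big|,\qquad c_r:=\sum_{t_j>r}(-1)^j.$$
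The points that are not breakpoints contribute at most $2qv$ in absolute value. Along the breakpoints from left to right, $c_r$ starts at $0$, changes by at most $1$ in each step, and is not always zero. Let $r_i$ be the breakpoint of largest index with $c_{r_i}\ne0$. At most $i$ breakpoints have non-zero coefficients, so $|c_{r_i}|\le i$. All larger weights are multiples of $100^{2i-1}w(r_i)$. Hence the breakpoints contribute a non-zero multiple of $w(r_i)\ge u_n$. This gives $u_n\le6qv\le3v\cdot\#\mathcal P_n$, contradicting Lemma 1.

Call a piece *crowded* if it contains $N$ points of $E'$ whose $y$-values are pairwise more than $3v$ apart. Their $z$-values are more than $2v$ apart, so they form $N$ disjoint edges. Keep each vertex independently with probability $N^{-1/2}$. A crowded piece retains an edge with probability more than $1/2$, and one retained edge per piece gives a forest. Thus at most $2C_02^nN^{-1/2}$ pieces are crowded. By Lemma 1, point 4, their total length is at most $2^{s+1}C_0N^{-1/2}+2^{2-s}$ for every $s$. Fix $s$ and $N$ such that this is at most $|E\cap J|/2$.

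Let $m$ be given, $K:=2m+20$ and $\eta>0$. By the density theorem, for large $n$ some piece $I=[r,r+2^{-j}]$ is not crowded and satisfies $|I\setminus E|\le\eta|I|$. The set $E'\cap I$ splits into $N$ measurable classes on which both $y$ and $z$ have oscillation at most $7v<w(r)$.

Put $e_l:=j+K+l(2K+1)$. For some $0\le l\le N$, every class that meets $(r,r+2^{-e_l})$ also contains a point $t_0\in(r,r+2^{-e_{l+1}})$. Apply Lemma 4 with $P=[r',r'']$ the right half of $[r,r+2^{-e_l}]$ and $d:=e_l+K+1$. This is allowed because $A$ lies in the left half. For $t\in J'$ in the class of $t_0$,
$$\big(y(t_0)-y(t)\big)+\big(z(t_0)-z(t)\big)=X(t)-X(t_0)<2w(r'),$$
so one of the two differences is less than $w(r')$. Hence $2N$ thin sets cover $E\cap G$. The ratio $|J'|/|I|$ is bounded below in terms of $N$ and $m$, so a sufficiently small $\eta$ gives a $(2N,m)$-cover. □

*Proof of Proposition 1.* Let $N\ge1$ be the least number with the property in Lemma 5. Choose $m_0$ such that no $(N-1,m_0)$-cover exists, and put $K:=2m_0+20$ and $M:=N(K+6)$. The positive constants $c,C$ below depend only on $N$ and $K$. Choose $\theta\in(0,2^{-6}]$ sufficiently small and then $m$ sufficiently large.

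Take an $(N,m)$-cover $J,S_1,\dots,S_N$ with $|J|=2^{-\ell}$, and let $\zeta_j\in\{y,z\}$ witness the thinness of $S_j$. Put $Z:=J\setminus\bigcup S_j$, $k_0:=\ell+M+1$ and $k_1:=\ell+m$. We remove small sets $B_k$, $k\ge k_0$, so that each $\zeta_j$ becomes constant on what remains of $S_j$. Define
$$S_j^k:=S_j\setminus\bigcup_{i<k}B_i,\qquad\alpha_k:=\min\Big\{\theta,\ 2^k\max_j\inf_{S_j^k}L_k\Big\},\qquad a_k:=\alpha_k+2^{k_0-k-m},$$
with $\inf\emptyset=\infty$. If $\alpha_k<\theta$, choose $t_j^k\in S_j^k$ with $L_k(t_j^k)\le a_k2^{-k}$. We prove by induction:

- $(\mathrm A_k)$ The oscillation of $\zeta_j$ on $S_j^k\cup\{t_j^{k-1}\}$ is less than $u_k$, where the extra point is omitted for $k=k_0$.
- $(\mathrm B_k)$ $\sum_{i\le k}a_i<\theta$.

For $k<k_1$ let $B_k:=\emptyset$, which ensures $(\mathrm A_k)$ for $k\le k_1$. For $k\ge k_1$, with $b_k$ from Lemma 2, let $B_k$ be the union of

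- (i) the intervals $[r-4a_k2^{-k},r]$, where $r$ is the right endpoint of a piece of $\mathcal P_{k+2}$, and
- (ii) the pieces of $\mathcal P_{k-1}$ of length at least $2^{-k-5}/b_k$.

By Lemma 1, these intervals have total length at most $(16a_k+2^8b_k)|J|$. Under $(\mathrm B_k)$, Lemma 2 gives $\sum_{k_1\le i\le k}b_i\le C\theta$. Consequently,
$$\text{the intervals forming }B_{k_0},\dots,B_k\text{ have total length at most }C\theta|J|.\tag{6}$$
Moreover, every interval of type (ii) in $B_k$ has an endpoint of level less than $k+11+2\log_2b_k<k-M$.

*Step 1: the statements up to index $k\ge k_1$ imply $(\mathrm A_{k+1})$.* Fix $j$ and omit it. For $i(k)\le i<k$ put $u:=|\zeta(t^i)-\zeta(t^{i+1})|<u_{i+1}$. If $u\ge u_{k+3}$, then by Lemma 2 both points satisfy
$$L(\cdot,u)\le2^{-(i+k)/2-6},\qquad R(\cdot,u)\ge2^{-(i+k)/2-7/2},$$
contradicting (5). Therefore $|\zeta(t^{i(k)})-\zeta(t^k)|\le ku_{k+3}<u_{k+2}$.

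Let $t\in S^k$, so that $|\zeta(t)-\zeta(t^k)|<u_k$. If $\zeta(t)-\zeta(t^k)\ge u_{k+2}$, then (5) gives $R_{k+2}(t)\le4a_k2^{-k}$. If $\zeta(t^k)-\zeta(t)\ge2u_{k+2}$, then $\zeta(t^{i(k)})-\zeta(t)\in[u_{k+2},u_{k-1}]$, and (5) gives $4L_{k-1}(t)\ge2^{-k-3}/b_k$. In both cases $t\in B_k$. So the oscillation on $S^{k+1}\cup\{t^k\}$ is at most $3u_{k+2}<u_{k+1}$.

*Step 2: $(\mathrm A_k)$ and the earlier statements imply $(\mathrm B_k)$.* We select certain intervals at stage $k$, none if $\alpha_k=0$. Otherwise let $d_0$ be the least integer with $2^{1-d_0}\le\alpha_k2^{-k}$. For $0\le l\le N$ put
$$n_l:=k-l(K+6),\qquad d_l:=d_0+l(K+1),\qquad D_l:=\{j:L_{n_l}\ge2^{1-d_l}\text{ on }S_j^k\}.$$
The sets $D_l$ increase and $D_0\ne\emptyset$, so $D_l=D_{l+1}$ for some $l<N$.

Take any ordinary piece $P=[r',r'']$ of $\mathcal P_{n_l}$, and form $J'$ as in Lemma 4 with $d=d_l$. For $j\in D_l$, the set $S_j^k$ misses $J'$. For $j\notin D_l$, it contains a point of $(r,r+2^{-d-K})$, where $r$ is a breakpoint of $\mathcal P_{n_{l+1}}$. The endpoints of $P$ have level at least $n_l-6\ge\lambda(r)+K$. The node $[r,r+2^{4-d}]\subseteq J$ has key greater than $n_l$, so it is halved after $P$ appears. Finally, $u_k\le\min\{w(r),w(r')\}$.

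Lemma 4 with $m_0$ thus shows that at most $N-1$ of the sets $S_j^k\cap G$ are non-empty and that all are $u_{d+m_0}(J')$-thin. They do not form an $(N-1,m_0)$-cover, so the sets $S_j^k$ miss at least $2^{-m_0-1}|J'|$ of $J'$.

We obtain at least $2^{k-4}|J|$ disjoint intervals
$$U=(r',r'+\alpha_k2^{-k}),\qquad k-M\le\lambda(r')\le k,$$
each of which meets $Z\cup\bigcup_{i<k}B_i$ in measure at least $c|U|$. Select $U$ if it meets no $B_i$ with $i<k$ and no previously selected interval with a different left endpoint. Then $|U\cap Z|\ge c|U|$.

Suppose $U$ is rejected because it meets the interval $V$. Let $r$ be the right endpoint of $V$ in case (i), an endpoint of least level in case (ii), and the left endpoint if $V$ was previously selected. In each case $r\ne r'$ and $\lambda(r)\le k+1$. Hence $2^{-k-1}\le|r-r'|\le|V|+|U|$, which implies $|r-r'|\le2|V|$. So $V$ rejects at most $2^{k+3}|V|$ intervals. By (6) and $(\mathrm B_{k-1})$, all possible $V$ together have length at most $C\theta|J|$. For small $\theta$, at least $2^{k-5}|J|$ intervals are therefore selected.

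Selected intervals that meet have the same left endpoint, and each left endpoint occurs at no more than $M+1$ stages. Summing over the stages up to $k$ gives
$$c\,|J|\sum_{i\le k}\alpha_i\le(M+1)|Z|\le(M+1)2^{-m}|J|.$$
For large $m$ this proves $(\mathrm B_k)$.

By (6), the union of the sets $\bigcap_kS_j^k$ has measure at least $(1-2^{-m}-C\theta)|J|>0$. Since $u_k\to0$, the function $\zeta_j$ is constant on the $j$-th of them. □

## 4. Bounded domains and quasi-periodic functions

The perturbation in the next proposition is transported between copies of the staircase by translations and reflections, as for the equivariant perturbations of [Basu, Hildebrand, Köppe 2015]. Proposition 1 ensures that no other tight relations interfere.

**Proposition 2.** *Let $F:\mathbb R\to\mathbb R$ be non-decreasing, and let $x^*,F^*\in\mathbb R$ satisfy*
$$\delta(x,y,z):=F^*-F(x)-F(y)-F(z)\ge0\quad\text{whenever }x+y+z=x^*.$$
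*Let $W$ be a compact interval, and suppose that over some interval $I\subseteq W$ the graph of $F$ is a translate of a non-horizontal arc of the graph of $h$. Then there is a continuous function $p$, vanishing near $0$ but not identically on $I$, such that*
$$|p(x)+p(y)+p(z)|\le\delta(x,y,z)\quad\text{for all }x,y,z\in W\text{ with }x+y+z=x^*.$$

*Proof.* Let $\Phi(y)$ be the right limit of $F$ at $y$. Then
$$F(x)+\Phi(y)+\Phi(z)\le F^*\quad\text{if }x+y+z<x^*.\tag{7}$$
A *contact at $x$* is a triple $(x,y,z)\in W^3$ with sum $x^*$ and $F(x)+\Phi(y)+\Phi(z)=F^*$.

*Step 1: copies.* For $\tau=(\sigma,\alpha,\beta)\in\{\pm1\}\times\mathbb R^2$ put $x_\tau(t):=\alpha+\sigma X(t)$. Let $E_\tau$ be the set of $t$ for which $x_\tau(t)\in W$, $F$ is continuous at $x_\tau(t)$, and $F(x_\tau(t))=\beta+\sigma t$. Call $\tau$ a *copy* if $|E_\tau|>0$.

Different sets of weights have different sums, so a non-zero value $|X(t)-X(t')|$ determines $\{t,t'\}$. Hence the curves $t\mapsto(x_\tau(t),\beta+\sigma t)$ of two different triples $\tau$ share at most two points. The monotone function $F$ takes only countably many values more than once. So the sets $\beta+\sigma E_\tau\subseteq F(W)$ have countable pairwise intersections, and $\sum_\tau|E_\tau|<\infty$. Thus there are countably many copies, and almost every $t$ belongs to $E_\tau$ for only finitely many of them.

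*Step 2: contacts.* For measurable $E_0\subseteq E_\tau$ and $\varepsilon>0$, let $E_0^\varepsilon$ be the set of $t\in E_0$ with $|(t-\eta,t+\eta)\setminus E_0|\le\eta/4$ for all $0<\eta\le\varepsilon$. These sets exhaust almost all of $E_0$ as $\varepsilon\downarrow0$. For such $t$ and $\eta$,
$$E_0\text{ meets both }(t-\eta,t-\eta/2)\text{ and }(t+\eta/2,t+\eta).\tag{8}$$
Choose $u^*$ such that $L(\cdot,u^*),R(\cdot,u^*)\le\varepsilon/2$. If $\sigma=1$ and $t\in E_0^\varepsilon$, then every contact $(x_\tau(t),y,z)$ satisfies (4) for $\zeta\in\{y,z\}$. For the first inequality apply (7) to $(x_\tau(t'),y-u,z)$, with $t'\in E_0$ and $R(t,u)/2<t'-t<R(t,u)$. For the second apply it to $(x_\tau(t'),y+u,z)$, with $t'\in E_0$ and $L(t,u)<t-t'<2L(t,u)$. For $\sigma=-1$ the same holds with the mirror image of $h$.

Call a contact $(x_\tau(t),y,z)$ *regular* if $y$ or $z$ equals $x_{\tau'}(t)$ for a copy $\tau'$ of opposite sign with $t\in E_{\tau'}$. We claim that for almost every $t\in E_\tau$ all contacts at $x_\tau(t)$ are regular.

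The pairs $(t,y)$ belonging to irregular contacts form a Borel set. By the Jankov–von Neumann theorem, the projection of a planar Borel set is Lebesgue measurable and admits a Lebesgue measurable selection [Kechris 1995, Theorems 18.1 and 21.10]. If the claim failed, we could therefore select irregular contacts measurably over a subset of some $E_\tau^\varepsilon$ of positive measure. By Proposition 1, one entry, say $y$, equals a constant $y_0$ on a set of positive measure. There
$$z=x^*-y_0-\alpha-\sigma X(t),\qquad\Phi(z)=F^*-\Phi(y_0)-\beta-\sigma t .$$
Since $F$ has only countably many discontinuities, these equations describe a copy, and almost all of these contacts are regular. This contradiction proves the claim.

*Step 3: the perturbation.* Among the parameters $t$ of the given arc, choose a set $E_0$ of positive measure on which:

- the copies with $t\in E_\tau$ form a fixed finite set $\mathcal T$;
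- all contacts at the points $x_\tau(t)$, $\tau\in\mathcal T$, are regular;
- these points differ from each other, from $0$, and from all numbers $x^*-\alpha-\alpha'$ with $\tau,\tau'\in\mathcal T$.

The last condition excludes only finitely many $t$. Choose $\varepsilon$ with $|E_0^\varepsilon|>0$, and let $\underline L,\overline R$ refer to $E_0^\varepsilon$. By Lemma 3, after decreasing $u^*$, there is a set $E_1\subseteq E_0^\varepsilon$ of positive measure such that
$$8\underline L(u)\le\min\{L(t,u/2),R(t,u/2)\},\qquad6\big(L(t,u)+R(t,u)\big)\le\overline R(u)\tag{9}$$
for all $t\in E_1$ and $0<u\le u^*$.

Fix a density point $t_0\in E_1$. Choose $0<\rho\le u^*/2$ such that, at $t_0$, all distances in the third condition exceed $4\rho$. The function $F$ is continuous at every $x_\tau(t_0)$, and $W$ is compact. Hence there is a $\rho'\in(0,\rho)$ with the following property: every triple in $W^3$ with sum $x^*$, $\delta<\rho'$ and $|x-x_\tau(t_0)|<\rho'$ is coordinatewise within $\rho$ of a contact at $x_\tau(t_0)$.

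Intersect $E_1$ with a small neighbourhood of $t_0$, and split the intersection into a lower and an upper part of equal measure. Let $\chi$ be $1$ on the lower part, $-1$ on the upper part and $0$ elsewhere. Put
$$\psi(s):=\int_0^{h(s)}\chi(t)\,dt,\qquad p_0(x):=\sum_{\tau\in\mathcal T}\sigma\,\psi\big(\sigma(x-\alpha)\big).$$
For a sufficiently small neighbourhood, $\psi(s)=0$ unless $|s-X(t_0)|<\rho'$. Then $p_0$ is continuous, $|p_0|\le1$, and $p_0$ vanishes near $0$ but not identically on $I$.

*Step 4: the estimate.* We show that $p:=\min\{1/4,\rho'/3\}\,p_0$ works. Only triples with $\delta<\rho'$ and an entry at which $p_0\ne0$ need attention. Such a triple is close to a regular contact. After permuting its entries, it has the form
$$x=\alpha+s,\qquad y=y_0+s'-s,\qquad z=\alpha'-s'.$$
Here $\tau=(1,\alpha,\beta)$ and $\tau'=(-1,\alpha',\beta')$ belong to $\mathcal T$, the point $y_0=x^*-\alpha-\alpha'\in W$ satisfies $\Phi(y_0)=F^*-\beta-\beta'$, and $s,s'$ are within $\rho$ of $X(t_0)$. It follows that
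$$p_0(x)+p_0(y)+p_0(z)=\psi(s)-\psi(s').$$
Assume this is non-zero, and put $u:=|s-s'|\le u^*$ and $H:=|h(s)-h(s')|$. Then $|\psi(s)-\psi(s')|\le H$, and some $t\in E_1$ lies strictly between $h(s)$ and $h(s')$. By (9),
$$8\underline L(u)\le H\le\overline R(u)/6 .$$
For every $t'\in E_0^\varepsilon$, the triple $(x_\tau(t'),y_0,x_{\tau'}(t'))$ is a contact. So (4) gives
$$\Phi(y_0+u)-\Phi(y_0)\le2\underline L(u)\le H/4,\qquad\Phi(y_0)-\Phi(y_0-u)\ge\overline R(u)/2\ge3H.$$
For $t_1,t_2\in E_0$ with $t_1\ge h(s)$ and $t_2\le h(s')$, monotonicity gives $F(x)\le\beta+t_1$ and $F(z)\le\beta'-t_2$. Therefore
$$\delta\ge t_2-t_1-\big(\Phi(y)-\Phi(y_0)\big).$$
If $s<s'$, then (8) at $t$ allows $t_2-t_1\ge H/2$, so $\delta\ge H/4$. If $s>s'$, it allows $t_2-t_1\ge-2H$, so $\delta\ge H$. □

To apply this to bounded domains, functions must first be extended to $\mathbb R$. Call a point $(x,v)$ *forbidden* if $x\le1$ and $v>1$. A set $\mathcal S\subseteq\mathbb R^2$ is *admissible* if no finite sum of its points, with repetitions allowed, is forbidden. The next lemma is also needed in Section 5.

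**Lemma 6.**

1. *The graph of a DFF on $[0,1]$, together with the point $(-1,-4)$, is admissible.*
2. *Let $\mathcal S$ be admissible, and let its first coordinates include $[0,1]$ and a negative number. Then some MDFF $f$ on $\mathbb R$ satisfies $f(x)\ge v$ for all $(x,v)\in\mathcal S$.*

*Proof.* 1. By (1), every point $(x,v)$ of the graph has $v\le2x$. A sum with $k\ge1$ copies of $(-1,-4)$ and first coordinate at most $1$ thus has second coordinate at most $2(1+k)-4k\le0$.

2\. Let $f_0(x)$ be the supremum of all $v$ such that $(x,v)$ is a sum of points of $\mathcal S$. Both $x$ and $1-x$ occur as first coordinates of such sums, so $f_0(x)$ is finite. The function $f_0$ is a DFF, and Theorem 1(b) applies. □

**Theorem 2.** *Let $\kappa,\kappa'>0$, and let $f$ be an MDFF on an interval $D\supseteq[0,1]$ whose graph contains a translate of a non-horizontal arc of the graph of $x\mapsto\kappa'h(x/\kappa)$. If $D$ is bounded, or if $D=\mathbb R$ and $f$ is quasi-periodic, then $f$ is not extreme.*

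*Proof.* If $D$ contains no negative number, then $D=[0,1]$, because values at points greater than $1$ could be raised. In every case, Lemma 6 and maximality show that $f$ is the restriction of an MDFF on $\mathbb R$, again denoted by $f$. It is not linear, hence it is symmetric by Theorem 1.

Let $W$ be a compact interval with centre $1/2$. It shall contain $D$ in the bounded case. In the quasi-periodic case it shall contain $[0,1]$, $[0,2T]$ and the interval below a compact non-horizontal part of the arc. Apply Proposition 2 to $F(x):=f(\kappa x)/\kappa'$ and scale back. The resulting functions $f_\pm:=f\pm p$ differ on $D\cap W$, agree with $f$ near $0$, and satisfy
$$f_\pm(x)+f_\pm(y)+f_\pm(z)\le1\qquad(x,y,z\in W,\ x+y+z=1).$$
The triples $(x,1-x,0)$ show that both are symmetric on $W$. Hence $f_\pm(1)=1$, and $f_\pm(x)+f_\pm(y)\le f_\pm(x+y)$ whenever $x,y,x+y\in W$.

Take a family in $W$ with sum at most $1$, and append small positive numbers until the sum is $1$. Order it by taking a positive term whenever the partial sum is non-positive, and otherwise a negative term as long as one remains. All partial sums stay in $W$, so superadditivity gives (1). Thus $f_\pm$ are DFFs on $W$, which settles the bounded case.

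In the quasi-periodic case, superadditivity of both $f_+$ and $f_-$ forces $p(x+T)=p(x)+p(T)$ whenever $x,x+T\in W$. Extend $p|_W$ to $\mathbb R$ by this rule. Then $f_\pm(x+y)-f_\pm(x)-f_\pm(y)$ is $T$-periodic in both variables and non-negative on $[0,T]^2$. So $f_\pm$ are superadditive on $\mathbb R$, non-negative on $\mathbb R_+$ and equal to $1$ at $1$. They are two different DFFs with mean $f$. □

## 5. An extreme extension to domain $\mathbb R$

On the whole line there is room for infinitely many independent tight relations. They are obtained below from tables with prescribed row and column sums, a device familiar from the Riesz refinement property of monoids.

**Theorem 3.** *The continuous MDFF $g$ defined in (2) has the following properties:*

*(a) It has no extreme extension to any bounded interval $D\supseteq[0,1]$.*

*(b) It has no quasi-periodic extreme extension to $\mathbb R$.*

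*(c) It has an extreme extension to $\mathbb R$.*

*Proof.* Parts (a) and (b) follow from Theorem 2.

For (c), put $\pi(x,v):=3x-v$ and $\omega:=(1,3)$. On the graph of $g$ one has $\pi(x,v)\ge x$. Every forbidden point has $\pi<2$, and the forbidden points with $\pi\ge0$ form a bounded set.

The set $Q$ of rationals $q\in(0,1]$ with rational $g(q)$ is dense, because the plateaus of $g$ are dense. Start with the admissible set from Lemma 6, point 1. For each $q\in Q$ in turn we add finitely many points with $\pi>0$.

Choose an integer $n\ge1$ with $ng(q)\in\mathbb Z$, and form two lists of points of the graph of $g$:

- the list $(\mathbf a_i)$ consists of $n$ copies of $(q,g(q))$ and $3ng(q)$ copies of $(1/3,0)$;
- the list $(\mathbf b_j)$ consists of $ng(q)$ copies of $(1,1)$ and $3n$ copies of $(q/3,0)$.

They have the same sum. Hence there is a table of points $\mathbf e_{ij}\in\mathbb R^2$ with row sums $\mathbf a_i$, column sums $\mathbf b_j$ and
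$$\pi(\mathbf e_{ij})=\pi(\mathbf a_i)\pi(\mathbf b_j)\Big/\sum_k\pi(\mathbf a_k)>0.$$
Choose a real matrix $(\gamma_{ij})$ with zero row and column sums such that every integer matrix orthogonal to it has the form $(\mu_i+\nu_j)$. This only requires avoiding countably many proper subspaces. Add the points $\mathbf e_{ij}+\Lambda\gamma_{ij}\omega$ for a large number $\Lambda$. They have the same row and column sums.

The enlarged set is admissible. Indeed, in a forbidden sum the condition $\pi<2$ bounds the multiplicities $k_{ij}$ of the new points and the contribution of the old points, independently of $\Lambda$. For large $\Lambda$ this forces $\sum k_{ij}\gamma_{ij}=0$, so $k_{ij}=\mu_i+\nu_j$. After normalizing $\min\mu_i=0$, all $\mu_i$ and $\nu_j$ are non-negative integers. The new points then contribute $\sum\mu_i\mathbf a_i+\sum\nu_j\mathbf b_j$, so a sum of old points would be forbidden.

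The union of all these sets is admissible, and Lemma 6 gives an MDFF $f^*$ above it. This function equals $g$ on $[0,1]$ and is symmetric. By superadditivity, $f^*$ is additive on the first coordinates of each row and each column of every table.

Let $\mathcal F$ be the set of all symmetric MDFFs on $\mathbb R$ that vanish on $[0,2/5]$ and satisfy these additivity relations. For $f\in\mathcal F$, summing the table of $q$ by rows and by columns gives $nf(q)=ng(q)$. Since $f$ is monotone and $g$ is continuous, $f$ extends $g$.

By Theorem 1, $\mathcal F$ is convex and closed under pointwise convergence. If the mean of two DFFs lies in $\mathcal F$, then both are symmetric by (1), hence maximal and superadditive, and therefore both lie in $\mathcal F$. So $\mathcal F$ is a face of the set of DFFs.

Every $f\in\mathcal F$ satisfies $kf(-1)\le f(x)\le1-kf(-1)$ on $[-k,1+k]$ for $k\in\mathbb N$. Hence $\{f\in\mathcal F:f(-1)\ge f^*(-1)\}$ is compact in the product topology, and the maximizers of $f(-1)$ form a non-empty compact face of $\mathcal F$. By the Krein–Milman theorem this face has an extreme point, which is an extreme MDFF extending $g$. □

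## 6. Conclusions

The gain of extremality observed for $f_{BJ,1}$ cannot always be realized on a bounded interval or by a quasi-periodic extension, even when it can be realized on $\mathbb R$. In particular, there is an extreme MDFF on $\mathbb R$ none of whose restrictions to bounded intervals containing $[0,1]$ is extreme. The function $g$ is explicit and continuous but singular, while its extreme extension is obtained non-constructively and is not claimed to be continuous. Whether a Lipschitz function with the three properties of Theorem 3 exists is not decided here.

## References

Alves, C., Clautiaux, F., de Carvalho, J. V. and Rietz, J. (2016). Dual-Feasible Functions for Integer Programming and Combinatorial Optimization. Springer.

Basu, A., Hildebrand, R. and Köppe, M. (2015). Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. Mathematics of Operations Research, 40, 105–129.

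Di Summa, M. (2020). Piecewise smooth extreme functions are piecewise linear. Mathematical Programming, 179, 265–293.

Kechris, A. S. (1995). Classical Descriptive Set Theory. Springer.

Khintchine, A. (1924). Einige Sätze über Kettenbrüche, mit Anwendungen auf die Theorie der Diophantischen Approximationen. Mathematische Annalen, 92, 115–125.

Köppe, M. and Wang, J. (2017). Structure and interpretation of dual-feasible functions. arXiv:1706.04282.

Köppe, M. and Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.

Rietz, J., Alves, C., de Carvalho, J. V. and Clautiaux, F. (2013). On the extremality of non-standard maximal dual feasible functions. XI Congreso Galego de Estatística e Investigación de Operacións, A Coruña.
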